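\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm e}
\newcommand{\I}{\mathbf i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\uu}{{\boldsymbol u}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of the eigenvalue sampling theorems for\\
real symmetric Toeplitz matrices and their flipped versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n(f)$ be the Toeplitz matrix generated by a real, even, Riemann integrable function $f$ whose essential range is $[\inf f,\sup f]$, and let $Y_n$ be the flip matrix. Barbarino, Ekstr\"om, Serra-Capizzano, and Vassalos, later joined by Garoni and Meadon, showed that the eigenvalues $\lambda_i$ of $T_n(f)$ can be ordered so that $Y_nT_n(f)$ has eigenvalues $(-1)^{i+1}\lambda_i$ and the $\lambda_i$ are uniformly close to the samples of $f$ on any prescribed asymptotically uniform grid. If $f$ has connected range and finitely many local extremum points and discontinuities, a suitable grid makes the error zero. We give a short, self-contained proof of both statements. It rests on a variance computation and on one inequality for sorted lists, and it uses no Szeg\H o-type theorem, monotone rearrangement theory, or generalized locally Toeplitz sequences. We also show that the condition on the essential range, which is absent from the first formulation of the result, is necessary for symbols with connected range.
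\end{abstract}

\section{Introduction}

Several papers of the last decade deal with the spectrum of the flipped Toeplitz matrix $H_n(f)=Y_nT_n(f)$, where $T_n(f)$ is the Toeplitz matrix generated by $f$ and
\[
Y_n=[\delta_{s+t,\,n+1}]_{s,t=1}^n
\]
reverses the order of the coordinates. For integrable $f$ with real Fourier coefficients, the asymptotic eigenvalue distribution of $\{H_n(f)\}$ was found in \cite{Ferrari,MP}. For real, even, Riemann integrable $f$, under conditions on its range, Barbarino, Ekstr\"om, Serra-Capizzano, and Vassalos \cite{BESV} went on to describe the individual eigenvalues. Their main result says that these are samples of $f$ on an asymptotically uniform grid, taken with alternating signs. It comes in an exact form \cite[Theorem 8]{BESV}, for symbols with finitely many extrema and discontinuities, and in an approximate form \cite[Theorem 9]{BESV}, with a uniformly vanishing error.

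The proof in \cite{BESV} combines the distribution of $\{H_n(f)\}$ with generalized locally Toeplitz (GLT) sequences, an exchange argument on a directed graph, monotone rearrangements, and lemmas on perturbing and merging grids. The simplest later proof that we know is in \cite[Theorems 3.1--3.3]{flipped}. There the symmetric and skew-symmetric eigenvectors are treated separately, a reduction that we adopt. That proof still takes as input the distribution theorem of \cite{Ferrari,MP} and two main theorems of \cite{vague}. These in turn build on the quantile function method of Bogoya, B\"ottcher, Grudsky, and Maximenko \cite{BBGM,BBM}.

Here we prove both forms from the definitions, using only textbook facts such as Parseval's identity and dominated convergence. There are three steps.
\begin{enumerate}
\item Every eigenvalue of $T_n(f)$ is a weighted mean of $f$, and the corresponding variances add up to $o(n)$. This gives the distribution of each half of the spectrum directly.
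\item Two bounded sequences of sorted lists with the same distribution can stay apart only across an interval of zero limiting mass. One sees this by testing one list against a ramp function and the other against its square. This turns the distribution into uniform approximation.
\item The exact form follows by applying uniform approximation twice, first to $f$ and then to the identity function.
\end{enumerate}

The conclusions of these steps are known, and our contribution is the short route to them. The distribution of the two half-spectra is \cite[Theorem 3.1]{flipped}, and it was studied earlier by Trench \cite{Trench99}. The variance computation adapts to the two halves a classical approach to Szeg\H o-type theorems; see \cite{Berezin,LS}. Sorted, equally distributed lists are compared in \cite{Trench12,BBGM,BBM,ZW}. The choice of nearest preimages in the third step comes from \cite{BESV}.

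One hypothesis requires comment. In \cite[Theorem 9]{BESV} the range of $f$ is only assumed to be connected, and in that generality the statement is false (Example~\ref{ex:cantor}). We use the hypothesis of \cite[Theorem 3.2]{flipped}, namely that the essential range is $[\inf f,\sup f]$. By Proposition~\ref{pr:sharp}, this covers every symbol for which the original statement is true. The exact form is proved under its original hypotheses.

Section~\ref{sec:prel} fixes the notation and contains two lemmas. The theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} examines the hypotheses, and Section~\ref{sec:end} concludes.

\section{Notation and Basic Notions}\label{sec:prel}

Subsection~\ref{ssec:toe} defines the matrices, Subsection~\ref{ssec:dist} defines distributions and grids, and Subsection~\ref{ssec:aux} contains the two lemmas.

\subsection{Toeplitz and Flipped Toeplitz Matrices}\label{ssec:toe}

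We write $\av g=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\dd\theta$, entrywise if $g$ is matrix-valued. For $f\in L^1(-\pi,\pi)$ put
\[
\hat f_k=\av{f\E^{-\I k\theta}},\qquad T_n(f)=[\hat f_{s-t}]_{s,t=1}^n,\qquad H_n(f)=Y_nT_n(f).
\]
In terms of the column vector $\uu(\theta)=(\E^{-\I s\theta})_{s=1}^n$ we have
\begin{equation}\label{eq:rep}
T_n(f)=\av{f\,\uu\uu^*},\qquad I_n=\av{\uu\uu^*}.
\end{equation}
A vector $\vv$ is \emph{symmetric} if $Y_n\vv=\vv$ and \emph{skew-symmetric} if $Y_n\vv=-\vv$. These vectors form two orthogonal subspaces of $\R^n$, of dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, with orthogonal projectors $(I_n\pm Y_n)/2$.

\subsection{Distributions and Grids}\label{ssec:dist}

In a \emph{sequence of lists} $\Lambda_n=(\lambda_{1,n},\dots,\lambda_{d_n,n})$ it is always understood that $d_n\to\infty$ and that all entries lie in one bounded real interval. For a bounded measurable $f:[0,\pi]\to\R$ we put
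\[
m_f=\inf f,\qquad M_f=\sup f,\qquad \nu_f(E)=\tfrac1\pi\,\mu\{\theta\in[0,\pi]:f(\theta)\in E\},
\]
where $\mu$ is the Lebesgue measure. The support of $\nu_f$ is the \emph{essential range} of $f$. An even function on $[-\pi,\pi]$ is identified with its restriction to $[0,\pi]$.

\begin{definition}
Let $\nu$ be a compactly supported probability measure on $\R$. We write $\{\Lambda_n\}\sim\nu$ if
\begin{equation}\label{eq:dist}
\lim_{n\to\infty}\frac1{d_n}\sum_{i=1}^{d_n}F(\lambda_{i,n})=\int F\dd\nu
\end{equation}
for every continuous $F:\R\to\R$. We abbreviate $\{\Lambda_n\}\sim\nu_f$ to $\{\Lambda_n\}\sim f$.
\end{definition}

Relation \eqref{eq:dist} does not depend on the order of the entries. It involves $F$ only on a compact interval, so by uniform approximation it suffices to check it for bounded Lipschitz $F$.

\begin{definition}
A sequence of lists $(\xi_{1,n},\dots,\xi_{d_n,n})$ of points of $[0,\pi]$ is an \emph{asymptotically uniform (a.u.) grid} if $\max_i|\xi_{i,n}-i\pi/d_n|\to0$.
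\end{definition}

This is the notion used in the proofs of \cite{BESV} and in \cite{vague,flipped}. The points need not be distinct or increasing.

\begin{definition}
A bounded measurable $f:[0,\pi]\to\R$ is \emph{gap-free} if its essential range is $[m_f,M_f]$, that is, if $\nu_f((s,t))>0$ whenever $m_f\le s<t\le M_f$.
\end{definition}

\begin{remark}\label{rem:gap}
A bounded $f$ with connected range and finitely many discontinuities is Riemann integrable and gap-free. Indeed, if $m_f\le s<t\le M_f$, then $f$ takes all of the infinitely many values in $(s,t)$. One of them is taken at a continuity point, so $\{s<f<t\}$ contains an interval of positive length.
\end{remark}

Local extrema are meant in the weak sense, as in \cite{BESV,flipped}. Thus, if $\theta$ is not a local extremum point, every neighborhood of $\theta$ contains points where $f>f(\theta)$ and points where $f<f(\theta)$.

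\subsection{Auxiliary Results}\label{ssec:aux}

For lists of length $d_n$ and $\theta\in(0,\pi]$ let $i_n(\theta)=\lceil d_n\theta/\pi\rceil$, so that $i_n(\theta)\pi/d_n\to\theta$.

\begin{lemma}\label{lem:pointwise}
Let $f:[0,\pi]\to\R$ be bounded and measurable. If a sequence of lists satisfies $\lambda_{i_n(\theta),n}\to f(\theta)$ for almost every $\theta$, then $\{\Lambda_n\}\sim f$. In particular, this holds for the samples $\lambda_{i,n}=f(\xi_{i,n})$ of a Riemann integrable $f$ on an a.u.\ grid.
\end{lemma}

\begin{proof}
The mean in \eqref{eq:dist} equals $\frac1\pi\int_0^\pi F(\lambda_{i_n(\theta),n})\dd\theta$, and dominated convergence applies. For the last claim, $\xi_{i_n(\theta),n}\to\theta$ and $f$ is continuous almost everywhere.
\end{proof}

\begin{lemma}\label{lem:sort}
Let $A_n=(a_{1,n}\le\dots\le a_{d_n,n})$ and $B_n=(b_{1,n}\le\dots\le b_{d_n,n})$ be sequences of lists with $\{A_n\}\sim\nu$ and $\{B_n\}\sim\nu$. If $\max_r|a_{r,n}-b_{r,n}|$ does not tend to $0$, then there are $s<t$ such that $\nu((s,t))=0$ and, for infinitely many $n$ and some $r=r(n)$, the interval $(s,t)$ lies between $a_{r,n}$ and $b_{r,n}$.
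\end{lemma}

\begin{proof}
By boundedness there are a subsequence and indices $r=r(n)$ along which $a_{r,n}\to\alpha$ and $b_{r,n}\to\beta\ne\alpha$. By symmetry assume $\alpha<\beta$, and fix $\alpha<s<t<\beta$. For large $n$ in the subsequence, $a_{r,n}<s<t<b_{r,n}$.

Let $F$ be the continuous function equal to $1$ on $(-\infty,s]$, equal to $0$ on $[t,\infty)$, and linear in between. Then $F(a_{i,n})=1$ for $i\le r$ and $F(b_{i,n})=0$ for $i\ge r$, so
\[
\sum_i F(a_{i,n})^2\ \ge\ r\ >\ \sum_iF(b_{i,n}).
\]
Dividing by $d_n$ and passing to the limit gives $\int(F-F^2)\dd\nu\le0$. Since $F-F^2$ is nonnegative, and positive on $(s,t)$, we get $\nu((s,t))=0$.
\end{proof}

\section{Eigenstructure of Flipped Toeplitz Matrices}\label{sec:main}

We first split the spectrum into two halves and find the distribution of each. Subsection~\ref{ssec:sym} then derives the sampling theorems from two statements about arbitrary lists. Those statements are proved in Subsection~\ref{ssec:gen}, which depends only on Section~\ref{sec:prel}.

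Let $f$ be real and even. Then $\hat f_k=\hat f_{-k}\in\R$, so $T_n(f)$ is real symmetric and commutes with $Y_n$. Following Cantoni and Butler \cite{CB}, diagonalize it separately on the symmetric and on the skew-symmetric vectors. Listing the two bases alternately gives an orthonormal basis $\vv_1,\dots,\vv_n$ of $\R^n$ with
\begin{equation}\label{eq:alt}
Y_n\vv_i=(-1)^{i+1}\vv_i,\qquad T_n(f)\vv_i=\lambda_{i,n}\vv_i,\qquad H_n(f)\vv_i=(-1)^{i+1}\lambda_{i,n}\vv_i .
\end{equation}
We call an ordering $\lambda_{1,n},\dots,\lambda_{n,n}$ of the eigenvalues of $T_n(f)$ \emph{alternating} if \eqref{eq:alt} holds for some orthonormal basis. Its two \emph{halves} are
\[
\Lambda_n^+=(\lambda_{1,n},\lambda_{3,n},\dots),\qquad \Lambda_n^-=(\lambda_{2,n},\lambda_{4,n},\dots).
\]
Reordering the entries within each half gives another alternating ordering.

\begin{theorem}\label{th:halves}
Let $f:[-\pi,\pi]\to\R$ be even, bounded, and measurable, and fix an alternating ordering for each $n$.
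\begin{enumerate}
\item Every $\lambda_{i,n}$ lies in $[m_f,M_f]$. If the range of $f$ is connected, every $\lambda_{i,n}$ is a value of $f$.
\item $\{\Lambda_n^+\}\sim f$ and $\{\Lambda_n^-\}\sim f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\lambda_i=\lambda_{i,n}$ and put $w_i(\theta)=|\vv_i^{T}\uu(\theta)|^2\ge0$. By \eqref{eq:rep},
\[
\av{w_i}=1,\qquad \av{fw_i}=\lambda_i .
\]
Hence $f-\lambda_i$ is neither everywhere positive nor everywhere negative, which proves item 1.

For item 2, let $\sum^+$ and $\sum^-$ denote sums over odd and over even $i$. Since $\sum^\pm\vv_i\vv_i^T=(I_n\pm Y_n)/2$,
\begin{equation}\label{eq:kernel}
\sum\nolimits^{\pm}w_i=\frac{n\pm D_n}2,\qquad\text{where}\quad D_n=\uu^*Y_n\uu=\sum_{s=1}^n\E^{\I(2s-n-1)\theta},\qquad \av{|D_n|^2}=n .
\end{equation}
In particular $\sum_iw_i=n$. Also, $\sum_i\lambda_i^2$ is the sum of the squared entries of $T_n(f)$. Therefore
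\[
\varepsilon_n^2:=\frac1n\sum_{i=1}^n\av{(f-\lambda_i)^2w_i}
=\av{f^2}-\frac1n\sum_{i=1}^n\lambda_i^2
=\av{f^2}-\sum_{|k|<n}\Bigl(1-\frac{|k|}n\Bigr)\hat f_k^{\,2},
\]
and $\varepsilon_n\to0$ by Parseval's identity. Let $F$ be bounded, with Lipschitz constant $L$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality,
\[
\Bigl|\sum\nolimits^{\pm}F(\lambda_i)-\frac n2\av{F(f)}\Bigr|
\le L\sum_{i=1}^n\av{|f-\lambda_i|\,w_i}+\frac12\bigl|\av{F(f)D_n}\bigr|
\le Ln\varepsilon_n+\frac12\|F\|_\infty\sqrt n=o(n).
\]
Each half has $n/2+O(1)$ entries, and $\av{F(f)}=\int F\dd\nu_f$ because $f$ is even. Item 2 follows.
\end{proof}

\subsection{Real Symmetric Case}\label{ssec:sym}

The next two theorems are the exact and the approximate form of the main result. The first is \cite[Theorem 8]{BESV} and \cite[Theorem 3.3]{flipped}, and it contains the monotone case \cite[Theorem 7]{BESV}. The second is \cite[Theorem 9]{BESV} in the corrected form \cite[Theorem 3.2]{flipped}.

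For $n\ge2$ we have
\[
\Bigl|\frac{2j-1}n-\frac j{\lceil n/2\rceil}\Bigr|\le\frac1n\quad(1\le j\le\lceil n/2\rceil),\qquad
\Bigl|\frac{2j}n-\frac j{\lfloor n/2\rfloor}\Bigr|\le\frac1n\quad(1\le j\le\lfloor n/2\rfloor).
\]
So a grid of $n$ points is a.u.\ if and only if its odd-indexed and its even-indexed points both form a.u.\ grids.

\begin{theorem}\label{th:exact}
Let $f:[-\pi,\pi]\to\R$ be even and bounded, with connected range and with finitely many local extremum points and discontinuities. Then there are an a.u.\ grid $(\xi_{1,n},\dots,\xi_{n,n})$ and alternating orderings such that
\[
\lambda_i(T_n(f))=f(\xi_{i,n}),\qquad \lambda_i(H_n(f))=(-1)^{i+1}f(\xi_{i,n}),\qquad i=1,\dots,n.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:halves}, each half satisfies the hypotheses of Theorem~\ref{th:list-exact} below. After reordering, each half is thus the list of samples of $f$ on an a.u.\ grid. Place the grid of $\Lambda_n^+$ in the odd positions and that of $\Lambda_n^-$ in the even positions, and use \eqref{eq:alt}.
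\end{proof}

\begin{theorem}\label{th:approx}
Let $f:[-\pi,\pi]\to\R$ be even, Riemann integrable, and gap-free. Then for every a.u.\ grid $(\xi_{1,n},\dots,\xi_{n,n})$ there are alternating orderings such that
\[
\lambda_i(T_n(f))=f(\xi_{i,n})+\psi_{i,n},\qquad \lambda_i(H_n(f))=(-1)^{i+1}\lambda_i(T_n(f)),\qquad i=1,\dots,n,
\]
with $\max_i|\psi_{i,n}|\to0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:halves}, each half satisfies the hypotheses of Theorem~\ref{th:list-approx} below. Apply that theorem to $\Lambda_n^+$ with the odd-indexed grid points and to $\Lambda_n^-$ with the even-indexed ones, and use \eqref{eq:alt}.
\end{proof}

\subsection{More General Results}\label{ssec:gen}

No matrix structure is involved in this subsection. Its three statements correspond to Theorems 10, 12, and 11 of \cite{BESV}, in the form given to them in \cite[Corollary 2.1 and Theorems 2.2, 2.3]{vague}. An affine change of variable replaces $[0,\pi]$ by any other compact interval.

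\begin{theorem}\label{th:list-approx}
Let $f:[0,\pi]\to\R$ be Riemann integrable and gap-free. Suppose that $\{\Lambda_n\}\sim f$ and that the entries of $\Lambda_n$ lie in $[m_f-c_n,M_f+c_n]$, where $0\le c_n\to0$. Then, for every a.u.\ grid $(\xi_{1,n},\dots,\xi_{d_n,n})$, the lists $\Lambda_n$ can be reordered so that
\[
\max_i|\lambda_{i,n}-f(\xi_{i,n})|\to0 .
\]
\end{theorem}

\begin{proof}
Let $A_n$ be $\Lambda_n$ sorted increasingly, and let $B_n$ be the sorted list of the samples $f(\xi_{i,n})$. By Lemma~\ref{lem:pointwise}, $\{B_n\}\sim f$. An interval $(s,t)$ that lies between an entry of $A_n$ and an entry of $B_n$ for infinitely many $n$ is contained in $[m_f,M_f]$, and so $\nu_f((s,t))>0$. Lemma~\ref{lem:sort} therefore gives $\max_r|a_{r,n}-b_{r,n}|\to0$. Assign $a_{r,n}$ to the grid index that produced $b_{r,n}$.
\end{proof}

\begin{theorem}\label{th:list-exact}
Let $f:[0,\pi]\to\R$ be bounded, with connected range and with finitely many local extremum points and discontinuities. Suppose that $\{\Lambda_n\}\sim f$ and that all entries of $\Lambda_n$ are values of $f$. Then the lists $\Lambda_n$ can be reordered so that $\lambda_{i,n}=f(\xi_{i,n})$, $i=1,\dots,d_n$, for some a.u.\ grid.
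\end{theorem}

\begin{proof}
Put $\theta_{i,n}=i\pi/d_n$. By Remark~\ref{rem:gap} and Theorem~\ref{th:list-approx} we may assume that $\max_i|\lambda_{i,n}-f(\theta_{i,n})|\to0$. Choose $\xi_{i,n}$ in the nonempty set $f^{-1}(\lambda_{i,n})$ with
\begin{equation}\label{eq:nearest}
|\xi_{i,n}-\theta_{i,n}|\le\operatorname{dist}\bigl(\theta_{i,n},f^{-1}(\lambda_{i,n})\bigr)+1/n .
\end{equation}

Fix $\theta\in(0,\pi)$ that is neither a local extremum point nor a discontinuity, and let $i=i_n(\theta)$. Then $\theta_{i,n}\to\theta$ and $\lambda_{i,n}\to f(\theta)$. For every small $\delta>0$, the function $f$ is continuous on $J=[\theta-\delta,\theta+\delta]$ and takes values there strictly above and strictly below $f(\theta)$. By the intermediate value theorem $\lambda_{i,n}\in f(J)$ for large $n$, so \eqref{eq:nearest} gives $\limsup_n|\xi_{i,n}-\theta|\le\delta$. Thus $\xi_{i_n(\theta),n}\to\theta$ for almost every $\theta$.

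By Lemma~\ref{lem:pointwise}, the lists $(\xi_{i,n})_i$ are distributed as the identity function of $[0,\pi]$. Theorem~\ref{th:list-approx}, applied to this function and to the grid $(\theta_{i,n})_i$, reorders them so that $\max_i|\xi_{i,n}-\theta_{i,n}|\to0$. Reorder $\Lambda_n$ in the same way.
\end{proof}

The proofs of Theorems~\ref{th:exact} and~\ref{th:approx} are now complete. They do not need the result on diagonal matrix-valued symbols that \cite{BESV} obtains from GLT sequences and the graph argument. We include it because it too follows quickly from Lemma~\ref{lem:sort}. As in \cite{vague}, the ordering within each sublist may depend on the grid.

\begin{theorem}\label{th:branches}
Let $f_1,\dots,f_k:[0,\pi]\to\R$ be Riemann integrable and gap-free, put $R_j=[m_{f_j},M_{f_j}]$, and let $\{\Lambda_n\}\sim\nu=\frac1k\sum_j\nu_{f_j}$. Suppose that $\Lambda_n$ can be partitioned into $k$ sublists, the $j$th having length $L_{j,n}$ with $L_{j,n}/d_n\to1/k$ and entries within distance $c_n\to0$ of $R_j$. Then there is a partition into sublists of the same lengths such that, for each $j$, the $j$th sublists and $f_j$ satisfy the hypotheses, and hence the conclusion, of Theorem~\ref{th:list-approx}.
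\end{theorem}

\begin{proof}
Let $A_n$ be $\Lambda_n$ sorted, and let $B_n$ be the sorted list of all samples $f_j(i\pi/L_{j,n})$, $1\le i\le L_{j,n}$, $1\le j\le k$. By Lemma~\ref{lem:pointwise}, $\{B_n\}\sim\nu$. Let $s<t$ with $\nu((s,t))=0$. Since $R_j$ is the support of $\nu_{f_j}$, each $R_j$ lies entirely on one side of $(s,t)$. Once $c_n<(t-s)/2$, the lists $A_n$ and $B_n$ have the same number of entries below $(s+t)/2$, namely the sum of the $L_{j,n}$ with $R_j$ on the left. Then $(s,t)$ cannot lie between $a_{r,n}$ and $b_{r,n}$ for any $r$. By Lemma~\ref{lem:sort}, $\max_r|a_{r,n}-b_{r,n}|\to0$.

Put $a_{r,n}$ in the $j$th sublist when $b_{r,n}$ was produced by $f_j$. This sublist differs from the samples of $f_j$ by $o(1)$, uniformly in the entries. It is therefore distributed as $f_j$ and lies within $o(1)$ of $R_j$.
\end{proof}

\section{Examples}\label{sec:ex}

We first show that a connected range is not enough in Theorem~\ref{th:approx}.

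\begin{exmp}\label{ex:cantor}
Let $C\subset[0,1]$ be the Cantor set and $c$ the Cantor function. Put $f(\theta)=c(|\theta|/\pi)$ if $|\theta|/\pi\in C$, and $f(\theta)=0$ otherwise. This function is even and has range $[0,1]$. It vanishes outside a closed null set, so it is Riemann integrable and $T_n(f)=0$. However, the grid $\xi_{i,n}=i\pi/n$ gives $f(\xi_{n,n})=1$. Hence $|\psi_{n,n}|=1$ for every $n$ and every ordering.
\end{exmp}

A failure of the same kind occurs whenever there is a gap.

\begin{proposition}\label{pr:sharp}
Let $f:[-\pi,\pi]\to\R$ be even and Riemann integrable, with connected range. The conclusion of Theorem~\ref{th:approx} holds for every a.u.\ grid if and only if $f$ is gap-free.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{th:approx}. Conversely, suppose that $\nu_f((s,t))=0$ with $m_f\le s<t\le M_f$. Put $y=(s+t)/2$ and $\delta=(t-s)/4$, and choose $\theta_0\in[0,\pi]$ with $f(\theta_0)=y$. Apply item 2 of Theorem~\ref{th:halves} to a continuous $F\ge0$ that equals $1$ on $[y-\delta,y+\delta]$ and vanishes outside $(s,t)$. It shows that the number $q_n$ of eigenvalues of $T_n(f)$ in $[y-\delta,y+\delta]$ is $o(n)$.

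For large $n$, replace by $\theta_0$ the $q_n+1$ points of the grid $(i\pi/n)_i$ nearest to $\theta_0$. No point moves by more than $(q_n+1)\pi/n$, so the new grid is a.u. At least $q_n+1$ of its samples equal $y$. Hence $\max_i|\psi_{i,n}|>\delta$ for every ordering.
\end{proof}

In the exact form, on the other hand, the finiteness assumption can be relaxed.

\begin{exmp}
Apart from Remark~\ref{rem:gap}, the proof of Theorem~\ref{th:list-exact} uses finiteness only to know that almost every point is not a local extremum point and has a neighborhood on which $f$ is continuous. So the conclusion of Theorem~\ref{th:exact} holds for every continuous even $f$ whose local extremum points form a null set. An instance with infinitely many extrema is $f(\theta)=\theta\sin(1/\theta)$, $f(0)=0$.
\end{exmp}

\section{Conclusions}\label{sec:end}

For a real, even, Riemann integrable $f$, we have given a direct proof that the eigenvalues of $T_n(f)$, and with alternating signs those of $H_n(f)$, are
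\begin{itemize}
\item the samples of $f$ on any a.u.\ grid up to a uniformly vanishing error, if $f$ is gap-free;
\item exactly the samples of $f$ on some a.u.\ grid, if $f$ has connected range and finitely many local extremum points and discontinuities.
\end{itemize}
The Toeplitz structure enters only through \eqref{eq:alt} and Theorem~\ref{th:halves}, and every passage from a distribution to a uniform estimate goes through Lemma~\ref{lem:sort}. That lemma is proved by compactness and gives no rate of convergence. We have not addressed the conjecture of \cite{BESV} on non-symmetric Toeplitz matrices, where $T_n(f)$ and $Y_n$ no longer commute.

\end{document}
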